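\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}
\title{On efficient estimation of spectral functionals of high dimensional covariation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference for the covariation matrix $[X]^N$ of an $N$-dimensional Brownian integral observed at $n$ equidistant times, where $N/n\to c\in(0,\infty)$. The integrand is bounded and independent of the Brownian motion, and its eigenspaces may change over time. Let $g$ be holomorphic on and inside a contour around the spectrum on which an explicit kernel has norm less than one. We estimate $N^{-1}\tr g([X]^N)$ at rate $n$ and quadratic forms of $g([X]^N)$ at rate $\sqrt n$. Under a weak continuity condition in time we prove a feasible central limit theorem, whose variance we identify as the exact local asymptotic minimax risk. For uniformly elliptic integrands we obtain a sharp threshold: the log-determinant and the minimal portfolio variance can be estimated at these rates, locally uniformly, if and only if the limiting norm of the kernel at zero is less than one.

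\medskip
{\it Keywords}: central limit theorems, efficiency, high frequency data, random matrices.

{\it AMS 2020 Subject Classification:} 62M05, 62G20, 60B20, 60F05.
\end{abstract}

\section{Introduction}\label{sec1}

Random matrix theory has become a basic tool of inference for large covariance matrices. For i.i.d.\ observations the Mar\v{c}enko-Pastur equation ties the sample spectrum to the population spectrum, and its inversion yields estimators of the latter \cite{EK,De}. High frequency returns are not identically distributed, and much less is known about them.

We consider the process
\begin{align}\label{model}
X_t=X_0+\int_0^t f_s\,dW_s,\qquad t\in[0,1],
\end{align}
where $W$ is an $N$-dimensional Brownian motion and $f$ is a measurable $\R^{N\times N}$-valued function. We take $f$ to be deterministic; an integrand independent of $W$ is handled by conditioning. The process is observed at the times $i/n$, and $N/n\to c\in(0,\infty)$ throughout. A star denotes transposition, without complex conjugation. With $\Delta_iX=X_{i/n}-X_{(i-1)/n}$ we set
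\[
C(t)=f_tf_t^*,\qquad \Sigma=[X]^N=\int_0^1C(t)\,dt,\qquad y_i=\Delta_iX(\Delta_iX)^*,\qquad [X]^N_n=\sum_{i=1}^ny_i .
\]

Zheng and Li \cite{ZL} estimate the spectral distribution of $[X]^N$ consistently when $f_t=a_tT$ with a scalar function $a$. Heinrich and Podolskij \cite{HP} allow step functions with arbitrary eigenspaces and express the limiting spectral moments of $[X]^N_n$ through mixed moments of the matrices $C(t)$. They point out that the procedures of \cite{EK,ZL} fail in this setting. The limiting spectrum for time-varying eigenvalues with fixed eigenvectors is studied in \cite{MWY}. For general $f$, the relation between the spectra of $[X]_n^N$ and $[X]^N$ is described as unknown in \cite{LLLZ}.

Our aim is an inference theory of the kind available in fixed dimension: estimators, feasible central limit theorems and matching efficiency bounds. Let $\Omega\subset\C$ be open and symmetric about the real axis, with simply connected components. Let $g$ be holomorphic on $\Omega$ with $g(\bar z)=\overline{g(z)}$. We estimate
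\[
\theta_n=\tr\big(A\,g([X]^N)\big)
\]
in two cases:
\[
\text{(T)}\quad A=I,\qquad\qquad \text{(Q)}\quad A=\sqrt n\,uu^*\ \text{ for a given unit vector }u\in\R^N .
\]
A bounded error corresponds to rate $n$ for the integral of $g$ against the spectral distribution in case (T), and to rate $\sqrt n$ for $u^*g([X]^N)u$ in case (Q).

For $I\subset\{1,\dots,n\}$ let $\nu(I)$ be the number of pairs $\{2j-1,2j\}$ contained in $I$. Our estimator is
\begin{align}\label{est}
\widehat\theta_n=\sum_{k\ge0}p_{n,k}\sum_{i_1,\dots,i_k\text{ distinct}}2^{\nu(\{i_1,\dots,i_k\})}\tr(A\,y_{i_1}\cdots y_{i_k}),
\end{align}
where $p_n(z)=\sum_kp_{n,k}z^k$ is a polynomial approximation of $g$ that depends only on $g$, $\Omega$ and $n$. The polynomials $p_n$ and a variance estimator $\widehat V_n$ are defined in section \ref{defs}.

The results are governed by one kernel. Put $C_i=n\int_{(i-1)/n}^{i/n}C(t)\,dt$ and $G(z)=(z-\Sigma)^{-1}$. Define the symmetric $n\times n$ matrix $K$, the vector $\varphi$ and the number $\rho_n$ by
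\begin{align*}
K_{ij}(z,z')&=n^{-2}\tr\big(C_iG(z)C_jG(z')\big),\\
\varphi_i(z,z')&=u^*G(z)C_iG(z')u,\qquad\rho_n(z)=\|K(z,\bar z)\|_{\op}.
\end{align*}
We use the following conditions.
\begin{itemize}
\item[(i)] $\|f_t\|_{\op}\le\tau_0$ for all $t$ and $N$.
\item[(ii)] There is a contour $\Gamma\subset\Omega$, consisting of finitely many piecewise smooth Jordan curves with disjoint closed interiors, such that for all $N$ the spectrum of $\Sigma$ lies in a fixed compact subset of its interior.
\item[(iii)] $\limsup_n\sup_{z\in\Gamma}\rho_n(z)<1$.
\item[(iv)] $\lim_{h\to0}\limsup_n\sup_{0\le s\le h}\int_0^{1-s}\|C(t+s)-C(t)\|\,dt=0$. The norm is the normalized Frobenius norm $N^{-1/2}\|\cdot\|_F$ in case (T) and the operator norm in case (Q).
\end{itemize}
We write $\oint$ for $(2\pi\mathrm i)^{-1}\int_\Gamma$, with positive orientation, and set
\begin{align}\label{Vk}
V_{n,k}=\begin{cases}\displaystyle\frac2k\oint\!\oint g'(z)g'(z')\tr\big(K^k\big)\,dz\,dz'&\text{in case (T)},\\[2ex]
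\displaystyle\frac2n\oint\!\oint g(z)g(z')\,\varphi^*K^{k-1}\varphi\,dz\,dz'&\text{in case (Q)},\end{cases}
\end{align}
where $K$ and $\varphi$ are evaluated at $(z,z')$. Under (iii) the series $V_n=\sum_{k\ge1}V_{n,k}$ converges for large $n$. Its value in the two cases is
\begin{align*}
V_n&=-2\oint\!\oint g'(z)g'(z')\log\det(I-K)\,dz\,dz',\\
V_n&=\frac2n\oint\!\oint g(z)g(z')\,\varphi^*(I-K)^{-1}\varphi\,dz\,dz'.
\end{align*}

\begin{theo}\label{th1}
Under (i)--(iii) we have $\E(\widehat\theta_n-\theta_n)^2=O(1)$. If (iv) also holds, then $\E(\widehat\theta_n-\theta_n)^2-V_n\to0$ and $\widehat V_n-V_n\to0$ in probability. If moreover $\liminf_nV_n>0$, then
\[
\widehat V_n^{-1/2}(\widehat\theta_n-\theta_n)\stackrel d\longrightarrow\mathcal N(0,1).
\]
\end{theo}

No estimator does better, even if it is told that the volatility is close to a given $f$. Let $\mathcal H_\eps$ be the set of positive semidefinite $N\times N$ matrices $H$ with $\|H\|_{\op}\le\eps$. For $H\in\mathcal H_\eps$ consider the model with spot covariance
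\begin{align}\label{pert}
C^H(t)=C(t)+C_iHC_i,\qquad t\in[(i-1)/n,\,i/n).
\end{align}
Its law and target are denoted by $\PP_H$ and $\theta_n^H$. Infima over $\widetilde\theta$ run over all measurable functions of the observations, which may depend on $f$.

\begin{theo}\label{th2}
(a) Assume (i) and (ii), and let $\underline V=\sup_{m}\liminf_n\sum_{k\le m}V_{n,k}\in[0,\infty]$. For all sufficiently small $\eps>0$ and every bounded, continuous, nondecreasing $w:[0,\infty)\to[0,\infty)$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\sup_{H\in\mathcal H_\eps}\E_H\,w(|\widetilde\theta-\theta_n^H|)\ \ge\ \E\,w(\underline V^{1/2}|\zeta|),\qquad\zeta\sim\mathcal N(0,1).
\]
For $\underline V=\infty$ the right side is $\sup w$.

(b) Assume (i)--(iv), and let $R_n(\eps)$ be either of the risks
\[
\inf_{\widetilde\theta}\sup_{H\in\mathcal H_\eps}\E_H(\widetilde\theta-\theta_n^H)^2,\qquad\sup_{H\in\mathcal H_\eps}\E_H(\widehat\theta_n-\theta_n^H)^2 .
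\]
Then $\lim_{\eps\to0}\limsup_n|R_n(\eps)-V_n|=0$.
\end{theo}

Part (a) does not require (iii), so it also detects when the above rates are out of reach. We spell this out for the log-determinant and for $u^*\Sigma^{-1}u$. The latter is the reciprocal of the smallest quadratic variation of a portfolio $b^*X$ with $b^*u=1$.

\begin{cor}\label{cor}
Assume (i), $C(t)\ge\tau_1I$ for a constant $\tau_1>0$, and $\rho_n(0)\to\rho$. Let $\Omega=\C\setminus(-\infty,0]$ and let $\theta_n$ be $\log\det\Sigma$ or $\sqrt n\,u^*\Sigma^{-1}u$.

(a) If $\rho<1$, then $\sup_{H\in\mathcal H_\eps}\E_H(\widehat\theta_n-\theta^H_n)^2=O(1)$ for small $\eps$. If (iv) also holds, then Theorems \ref{th1} and \ref{th2} apply with
\[
V_n=-2\log\det(I-K)\qquad\text{and}\qquad V_n=\frac2n\varphi^*(I-K)^{-1}\varphi,
\]
respectively, where $K$ and $\varphi$ are evaluated at $(0,0)$.

(b) If $\rho\ge1$, then $\inf_{\widetilde\theta}\sup_{H\in\mathcal H_\eps}\PP_H(|\widetilde\theta-\theta_n^H|>x)\to1$ for all $\eps,x>0$.
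\end{cor}

Section \ref{sec2} compares these results with earlier work, comments on the conditions and defines $p_n$ and $\widehat V_n$. Section \ref{sec3} contains the proofs.

\section{Related problems and remarks}\label{sec2}

\subsection{Inference for a fixed dimension $N$}
For fixed $N$ the error $\sqrt n([X]_n^N-[X]^N)$ is asymptotically mixed normal \cite{BGJPS}; see \cite{CDG} for efficiency bounds for integrated volatility. The delta method then gives the first term of our series. In case (T) this term is
\[
V_{n,1}=\frac2{n^2}\sum_{i=1}^n\tr\big(C_ig'(\Sigma)C_ig'(\Sigma)\big).
\]
When $N/n\to c>0$, the terms with $k\ge2$ are in general of the same order. Theorem \ref{th2} shows that all of them are unavoidable, so the first order information bound is not the right benchmark in this regime.

\subsection{Inference for constant volatility when $N/n\to c$}
If $f$ is constant, then $K$ has rank at most one and
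\[
\det(I-K(z,z'))=\frac{\psi(z)-\psi(z')}{z-z'},\qquad\psi(z)=z+\frac zn\tr(\Sigma G(z)).
\]
The function $\psi$ is the one in the Mar\v{c}enko-Pastur equation. By inverting that equation, Deitmar \cite{De} estimates analytic trace functionals and proves a central limit theorem at rate $n$ for Gaussian data. For the log-determinant our variance tends to $-2\log(1-c)$, in agreement with \cite{CLZ}. Efficient estimation of trace functionals in regimes where the first order term dominates is studied in \cite{Ko}.

For constant $f$ the perturbations \eqref{pert} are constant as well. Theorem \ref{th2} is then an efficiency theorem within the i.i.d.\ Gaussian model. For general $g$ we are not aware of such a result even there.

Several ingredients of our proofs are known. Sums over cycles of distinct observations were used to estimate spectral moments from i.i.d.\ data in \cite{LNW,KV}. In the moment formula of \cite{HP}, the terms with a positive power of $c$ come from graphs that revisit a time index, and distinct indices remove them. This leaves a bias of order one, because products containing the same $C_i$ twice are lost. The weights $2^\nu$ restore these products from neighbouring increments, in the spirit of bipower variation \cite{BGJPS}.

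Gaussian limits of likelihood ratios for weak spikes added to the identity are due to Onatski, Moreira and Hallin \cite{OMH}, and their expansion in cycles appears in \cite{BM}. We use spikes with anisotropic, time-dependent loadings. We then take finite differences in the spike strength to isolate cycles of one length, a step related to moment matching \cite{LNS}.

\subsection{Remarks on the conditions}
Since
\begin{align}\label{crude}
\rho_n(z)\le\frac Nn\,\frac{\tau_0^4}{\operatorname{dist}(z,\operatorname{spec}\Sigma)^2},
\end{align}
conditions (ii) and (iii) follow from (i) when $g$ is entire. Condition (iv) holds for the step functions of \cite{HP} and for uniformly H\"older integrands of any positive exponent. Convergence of mixed spectral moments is not needed.

In the setting of Corollary \ref{cor}, testing $K(0,0)$ against a constant vector gives $\rho\ge c$. For $f_t=a_tT$ we obtain
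\[
\rho=c\int_0^1a_t^4\,dt\Big/\Big(\int_0^1a_t^2\,dt\Big)^2 .
\]
Time variation can therefore make the rates unattainable although $N<n$. Note that the perturbations \eqref{pert} generally leave the scalar class of \cite{ZL}.

The value one in (iii) is also critical at non-real points $z_0$. Let $g_1$ and $g_2$ be the real and imaginary parts of $x\mapsto\log(x-z_0)$, continued to a strip around $\R$. Taking residues gives
\[
V_{n,k}(g_1)+V_{n,k}(g_2)=\frac2k\tr K(z_0,\bar z_0)^k,
\]
which is at least $2\rho_n(z_0)^k/k$ for even $k$. If $\liminf_n\rho_n(z_0)\ge1$, then along a subsequence one of the two functions has $\underline V=\infty$.

We do not treat functions whose singularities are enclosed by the region $\{\rho_n\ge1\}$ but lie outside it. Drift, leverage and microstructure noise are also outside our model, as they are in \cite{HP}.

\subsection{Definition of $p_n$ and $\widehat V_n$}\label{defs}
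A function that is holomorphic near a compact set with connected complement can be approximated there by polynomials, with an error that decays geometrically in the degree \cite[Theorem 6.3.1]{Ra}. The set $\Omega$ is exhausted by such compact sets. Letting them grow slowly with $n$, we obtain real polynomials $p_n$ with
\begin{align}\label{pn}
\deg p_n\le D:=(\log n)^2,\qquad n^2\sup_{z\in L}|p_n(z)-g(z)|\to0\quad\text{for every compact }L\subset\Omega .
\end{align}
Any such sequence may be used. Since $p_n$ is bounded on a fixed disc, its coefficients are at most $e^{O(D)}$.

Next let $r=\lceil\log n\rceil$. Split $\{1,\dots,n\}$ into consecutive blocks $J_1,\dots,J_r$ whose sizes differ by at most one, and put $\Sigma_l=n^{-1}\sum_{i\in J_l}C_i$. In \eqref{Vk} replace $g$ by $p_r$ and each $C_i$ by its block mean, which leaves $\Sigma$ unchanged. Let $\overline V_n$ be the sum over $k$ of the resulting terms.

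As $p_r$ is a polynomial, we may integrate over a large circle and expand $G(z)=\sum_{a\ge0}z^{-a-1}\Sigma^a$. This writes $\overline V_n$ as a polynomial with known coefficients in the numbers
\begin{align}\label{mixed}
n^{-1}\tr(\Sigma_{l_1}\cdots\Sigma_{l_k}),\qquad u^*\Sigma_{l_1}\cdots\Sigma_{l_k}u .
\end{align}
Replace each product $\Sigma_{l_1}\cdots\Sigma_{l_k}$ by the sum of $y_{i_1}\cdots y_{i_k}$ over distinct indices with $i_j\in J_{l_j}$. The absolute value of the result is $\widehat V_n$.

\section{Proofs}\label{sec3}

We first show that Wick ordered cycles of fixed length are asymptotically Gaussian. We then decompose the estimation error into such cycles and use (iii) to control the long ones. Finally, we show that the same cycles are the scores of a limiting Gaussian shift experiment.

Throughout, $\kappa$ is a constant that may change between lines. The vectors $x_i=\sqrt n\,\Delta_iX$ are independent with laws $\mathcal N(0,C_i)$. We write $S=[X]_n^N$ and $\xi_i=y_i-C_i/n$. For a complex symmetric matrix $E$ of small operator norm, the resolvent series gives
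\begin{align}\label{taylor}
\tr(Ag(\Sigma+E))=\theta_n+\sum_{k\ge1}P_k(E),\qquad P_k(E)=\oint g(z)\tr\big(AG(z)(EG(z))^k\big)dz .
\end{align}

\subsection{Cycles and Wick products}
Let $B$ be a complex symmetric matrix and $v$ a complex vector, both deterministic and of bounded norm. We call the polynomials
\[
T_k^B(E)=\tr\big((BE)^k\big),\qquad T_k^{B,v}(E)=\sqrt n\,v^*E(BE)^{k-1}v
\]
{\it cycles} of length $k$. Integrating by parts in case (T), we have
\begin{align}\label{Pk}
P_k=\frac1k\oint g'(z)T_k^{G(z)}dz\quad\text{in case (T)},\qquad P_k=\oint g(z)T_k^{G(z),G(z)u}dz\quad\text{in case (Q)}.
\end{align}
For a homogeneous polynomial $Q$ of degree $k$, let $\wick Q$ be the projection of $Q(S)$ on the Wiener chaos of order $2k$. Put
\[
K^{B,B'}_{ij}=n^{-2}\tr(C_iBC_jB'),\qquad\varphi_i^{v,v'}=v^*C_iv' .
\]

\begin{lem}\label{wick}
Assume (i). For cycles of fixed lengths the following statements hold up to errors $O(n^{-1/2})$, uniformly over bounded matrices and vectors.

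(a) Wick ordered cycles of different lengths or types are uncorrelated, and
\begin{align*}
\E\big[\wick{T_k^B}\,\wick{T_k^{B'}}\big]&=2k\tr\big((K^{B,B'})^k\big),\\
\E\big[\wick{T_k^{B,v}}\,\wick{T_k^{B',v'}}\big]&=\frac2n(\varphi^{v,v'})^*(K^{B,B'})^{k-1}\varphi^{v,v'} .
\end{align*}

(b) Let each of $Q_1,\dots,Q_m$ be a product of cycles. Then $\E\prod_j\wick{Q_j}$ is the sum, over all pairings of the cycles with no pair inside one $Q_j$, of the products of the covariances in (a).

(c) Expand a Wick ordered cycle as a sum over time indices $(i_1,\dots,i_k)$. The part with a repeated index has second moment zero.
\end{lem}

\begin{proof}
We have $T_k^B(S)=n^{-k}\sum_{i_1,\dots,i_k}\prod_jx_{i_j}^*Bx_{i_{j+1}}$ with $i_{k+1}=i_1$. Draw this as a cyclic graph. Its vertices carry time indices and have two half-edges each, one for each copy of $x_{i_j}$. Its edges carry $B$. For $T_k^{B,v}$ one edge, called special, carries $\sqrt n\,vv^*$ instead.

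By the diagram formula \cite[Theorem 3.12]{Ja}, the expectation in (b) is a sum over pairings of the half-edges with no pair inside one $Q_j$. A pairing links the vertices into loops, and it also links the edges into loops. Every loop has length at least two.

A vertex loop forces its time indices to agree and contributes a sum over $n$ values. An edge loop contributes the trace of its matrices, alternating with matrices $C_i$. This trace is $O(n)$ if the loop has no special edge, and $O(n^{q/2})$ if it has $q\ge1$ of them. Thus every loop of length $j$ contributes $O(n^{j/2})$.

If the total length of the cycles is $\ell$, there are $\ell$ vertices, $\ell$ edges and a prefactor $n^{-\ell}$. Hence every pairing contributes $O(1)$. It contributes $O(n^{-1/2})$ unless all vertex loops have length two and each ordinary edge forms a loop of length two with another ordinary edge. In that case the vertices are matched in pairs, and the matching maps ordinary edges to ordinary edges. The ordinary edges connect all vertices of a cycle, so whole cycles are matched isomorphically in pairs. This proves (b).

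Counted on half-edges, there are $2k$ isomorphisms between two cycles of length $k$ of the first type, and two between cycles of the second type. This gives (a). In these diagrams the $k$ time indices are free. Requiring a coincidence costs a factor $O(1/n)$, which gives (c).
\end{proof}

By uniformity, the lemma extends to linear combinations and contour integrals of cycles. In particular,
\begin{align}\label{varPk}
\E\big[\wick{P_k}^2\big]=V_{n,k}+o(1).
\end{align}
Along a subsequence on which their covariances converge, finitely many real variables of this kind converge jointly to a Gaussian vector, by the method of moments. Their Wick products converge jointly to the Wick products of the limits. Indeed, by (b), the difference between a Wick product and the corresponding Hermite polynomial in its factors has second moment tending to zero.

We will also use the identity
\begin{align}\label{covxi}
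\E\big[(\xi_i)_{ab}(\xi_i)_{a'b'}\big]=n^{-2}\big((C_i)_{aa'}(C_i)_{bb'}+(C_i)_{ab'}(C_i)_{ba'}\big).
\end{align}
For distinct $i_1,\dots,i_k$ and arbitrary deterministic matrices $B_j$ it yields
\begin{align}\label{single}
\E\big|\tr(B_1\xi_{i_1}\cdots B_k\xi_{i_k})\big|^2\le\kappa^kn^{-k-1}\|B_1\|_F^2\prod_{j\ge2}\|B_j\|_{\op}^2 .
\end{align}
To see this, note that each of the $2^k$ resulting terms is $n^{-2k}$ times a product of at most $k$ traces. Apart from operator norms, a trace containing zero, one or two copies of $B_1$ is bounded by $N$, $\sqrt N\|B_1\|_F$ or $\|B_1\|_F^2$, respectively.

\subsection{Decomposition of the estimator}
In this subsection we assume (i) and (ii). If $n$ is odd, we append $y_{n+1}=C_{n+1}=0$. Let $F(E)=\tr(Ap_n(E))$, let $\partial_B$ denote the derivative in direction $B$, and set
\[
\Psi(t)=\prod_j(1+t_{2j-1}+t_{2j}+2t_{2j-1}t_{2j}).
\]
Then \eqref{est} reads $\widehat\theta_n=\Psi(\partial_{y_1},\partial_{y_2},\dots)F(0)$. Let $\Psi_I$ be the mixed derivative of $\Psi$ in the variables indexed by $I$. Since $\Psi$ is affine in each variable and $y_i=C_i/n+\xi_i$,
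\begin{align}\label{hoeff}
\widehat\theta_n=\sum_{|I|\le D}U_I,\qquad U_I=\Psi_I(\partial_{C_1/n},\partial_{C_2/n},\dots)\prod_{i\in I}\partial_{\xi_i}F(0).
\end{align}
The variable $U_I$ is linear in each of the independent centered matrices $\xi_i$, $i\in I$. Hence the $U_I$ are orthogonal.

The next lemma moves the base point from $0$ to a small neighbourhood of $\Sigma$. This preserves the cancellations among the large coefficients of $p_n$.

\begin{lem}\label{shift}
For every $I$ there are independent pairs $(\eta_{2j-1},\eta_{2j})$ of complex random variables with $|\eta_i|\le18$ such that, with $Z=n^{-1}\sum_i\eta_iC_i$,
\begin{align}\label{UI}
U_I=2^{\nu(I)}\,\E_\eta\Big[\prod_{i\in I}\partial_{\xi_i}F(\Sigma+Z)\Big].
\end{align}
A pair $(\eta,\eta')$ whose indices do not meet $I$ is centered and satisfies $\E(\eta t+\eta't')^2=-(t-t')^2$.
\end{lem}

\begin{proof}
The function $2^{-\nu(I)}e^{-\sum_it_i}\Psi_I(t)$ is a product over pairs. Each factor is $e^{-t-t'}$ times one of
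\[
1+t+t'+2tt',\qquad1+2t',\qquad1+2t,\qquad1 .
\]
The derivatives $m_{ab}$ of order $(a,b)$ of such a factor at zero satisfy $m_{00}=1$ and $|m_{ab}|\le3^{a+b}$. On the torus $|\eta|=|\eta'|=18$ consider
\[
1+2\operatorname{Re}\sum_{(a,b)\ne(0,0)}m_{ab}\,\eta^{-a}\eta'^{-b}.
\]
The sum has modulus at most $(6/5)^2-1<1/2$. So this is a probability density with respect to normalized Haar measure, and under it $\E\eta^a\eta'^b=m_{ab}$. Therefore
\[
2^{-\nu(I)}\Psi_I(t)=\E\exp\Big(\sum_i(1+\eta_i)t_i\Big).
\]
Taylor's formula for the polynomial $F$ now gives \eqref{UI}. The last claim holds because $e^{-t-t'}(1+t+t'+2tt')$ equals $1-(t-t')^2/2$ up to terms of third order.
\end{proof}

The matrix Hoeffding inequality \cite[Theorem 1.3]{Tr} states that a sum of at most $n$ independent centered Hermitian $N\times N$ matrices of norm at most $a$ has norm above $t$ with probability at most $2Ne^{-t^2/(8na^2)}$. We apply it to the real and imaginary parts of $Z-\E Z$, and note that $\|\E Z\|_{\op}\le\kappa D/n$. For large $n$ this gives
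\[
\PP_\eta\big(\|Z\|_{\op}>n^{-2/5}\big)\le4N\exp(-n^{1/5}/\kappa).
\]
We always have $\|Z\|_{\op}\le\kappa$ and $\E\|\xi_i\|_{\op}^2\le\kappa$. Hence the $L^2$ norms of the integrands in \eqref{UI}, summed over all $|I|\le D$, are at most $\exp(\kappa(\log n)^3)$.

Restricting $\E_\eta$ to the event $\|Z\|_{\op}\le n^{-2/5}$ therefore changes $\widehat\theta_n$ by $o(1)$ in $L^2$. It also preserves orthogonality. From now on $U_I$ denotes this restricted version, and $U_k=\sum_{|I|=k}U_I$.

On this event the matrix $\widetilde G=(z-\Sigma-Z)^{-1}$ is symmetric, and $\|\widetilde G-G(z)\|_{\op}\le\kappa n^{-2/5}$ for $z\in\Gamma$. For $|I|=k\ge1$ we have
\begin{align}\label{YI}
\prod_{i\in I}\partial_{\xi_i}F(\Sigma+Z)=\oint p_n(z)Y_I\,dz,\qquad Y_I=\sum\tr\big(\widetilde GA\widetilde G\,\xi_{i_1}\widetilde G\xi_{i_2}\cdots\widetilde G\xi_{i_k}\big),
\end{align}
where the sum runs over all orderings of $I$. In both cases (T) and (Q), $\|\widetilde GA\widetilde G\|_F\le\kappa\sqrt n$.

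\begin{lem}\label{low}
We have $U_\emptyset-\theta_n=O(1)$, and $U_\emptyset-\theta_n\to0$ under (iv). For each fixed $k\ge1$, $U_k-\wick{P_k}\to0$ in $L^2$.
\end{lem}

\begin{proof}
By \eqref{pn} and \eqref{taylor}, on the above event
\[
F(\Sigma+Z)=\theta_n+P_1(Z)+P_2(Z)+O(n\cdot n^{-6/5}).
\]
Lemma \ref{shift} thus gives
\[
U_\emptyset-\theta_n=-n^{-2}\sum_jP_2(C_{2j}-C_{2j-1})+o(1).
\]
In case (Q) we have $|P_2(E)|\le\kappa\sqrt n\|E\|_{\op}^2$, so the right side is $o(1)$. In case (T) we have $|P_2(E)|\le\kappa\|E\|_F^2$. The right side is then bounded in modulus by
\[
\kappa\int_0^{1-1/n}N^{-1/2}\|C(t+1/n)-C(t)\|_F\,dt+o(1).
\]
This proves the first two claims.

Now fix $k\ge1$. By \eqref{single}, $\E|U_I|^2=O(n^{-k})$ for $|I|=k$. Only $O(n^{k-1})$ such sets have $\nu(I)>0$, so we may drop the weights $2^{\nu(I)}$. Next replace the factors $\widetilde G$ by $G(z)$ one at a time, and $p_n$ by $g$. By \eqref{single} and orthogonality, the error has second moment $O(n^{-4/5})$. What remains is exactly the part of $\wick{P_k}$ with distinct time indices. Lemma \ref{wick}(c) completes the proof.
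\end{proof}

\subsection{The contribution of long cycles}
This is the step where (iii) enters.

\begin{lem}\label{tail}
Assume (i)--(iii). There is $\rho_1<1$ such that $\E|U_k|^2\le\kappa k\rho_1^k$ for all large $n$ and all $1\le k\le D$.
\end{lem}

\begin{proof}
The entries of $K(z,\bar z)$ lie in $[0,\kappa/n]$ for $z\in\Gamma$. Put $\overline K_{ij}=K_{ij}(z,\bar z)+\delta/n$. By (iii) we can choose $\delta>0$ and $\rho_1\in(1/2,1)$ such that $\|\overline K\|_{\op}\le\rho_1$ for all $z\in\Gamma$ and large $n$. The rows of $\overline K$ have Euclidean norm at most $\kappa/\sqrt n$. Hence
\begin{align}\label{entries}
(\overline K^{\,m})_{ij}\le\kappa\rho_1^m/n\qquad\text{for all }m\ge1 .
\end{align}

{\it Step 1: one index set.} Fix $I$ with $|I|=k$, and fix $z$ and $Z$. Expand $\E|Y_I|^2$ by \eqref{covxi}. A term is given by two orderings of $I$ and a choice of one summand of \eqref{covxi} for each $i\in I$.

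Give each $i\in I$ two half-edges. The first ordering $(i_1,\dots,i_k)$ defines a perfect matching $M$ of these $2k$ half-edges. One of its edges is marked and carries $\widetilde GA\widetilde G$, and the others carry $\widetilde G$. The second ordering and the $k$ choices define another matching $M'$ with a marked edge, carrying the conjugate matrices. They can be recovered from $M'$, the marked edge and a direction of that edge. So each $M'$ arises at most $2k$ times.

The term equals $n^{-2k}$ times a product of traces, one for each loop of $M\cup M'$. Let $\ell(M,M')$ be the number of loops. A loop consisting of two unmarked edges between $i$ and $i'$ contributes
\[
\big\|C_i^{1/2}\widetilde GC_{i'}^{1/2}\big\|_F^2\le n^2K_{ii'}(z,\bar z)+\kappa n^{3/5}\le n^2\overline K_{ii'} .
\]
Any loop with $j$ edges of $M$ contributes at most $n\kappa^j$ in modulus, since it contains at most two marked edges.

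We compare each loop with the product of $n^2\overline K_{ii'}\ge\delta n$ over its edges in $M$. For $j\ge2$ the ratio is at most $(\kappa/n)^{j-1}$. For $j=1$ it is at most one, except for at most two loops with a marked edge, where it is at most $\kappa$. The term is therefore bounded by
\[
\kappa\,(\kappa/n)^{k-\ell(M,M')}\,\overline K_{i_1i_2}\cdots\overline K_{i_ki_1}.
\]
Summing over all perfect matchings $M'$ gives
\[
\sum_{M'}t^{k-\ell(M,M')}=\prod_{j=0}^{k-1}(1+2jt).
\]
This follows by induction: among the $2k-1$ possible partners of a given half-edge, exactly one closes a loop. Since $k^2\le D^2=o(n)$, we conclude that
\begin{align}\label{step1}
\E|Y_I|^2\le\kappa k\sum\overline K_{i_1i_2}\cdots\overline K_{i_ki_1},
\end{align}
where the sum runs over the orderings of $I$. The bound does not depend on $Z$.

{\it Step 2: summation over $I$.} By orthogonality, \eqref{UI}, \eqref{YI}, \eqref{step1} and the Cauchy-Schwarz inequality, it suffices to show that uniformly on $\Gamma$
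\[
\sum_{i_1,\dots,i_k\text{ distinct}}4^{\nu(\{i_1,\dots,i_k\})}\,\overline K_{i_1i_2}\cdots\overline K_{i_ki_1}\le\kappa\rho_1^k .
\]
Write $4^\nu=\sum_s\binom\nu s3^s$. The term $s=0$ is at most $\tr\overline K^{\,k}\le\kappa\rho_1^k$.

For $s\ge1$ we choose $s$ disjoint pairs of positions, in at most $k^{2s}$ ways. We then choose paired time indices for them, in at most $n^s$ ways. These positions cut the cycle into $2s$ arcs. By \eqref{entries}, the unrestricted sum over the remaining indices is at most $(\kappa/n)^{2s}\rho_1^k$. The total is at most $\kappa\rho_1^k\sum_{s\ge0}(\kappa k^2/n)^s\le\kappa\rho_1^k$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
The Cauchy-Schwarz inequality gives $|K_{ij}(z,z')|^2\le K_{ij}(z,\bar z)K_{ij}(z',\bar z')$. A second application gives $\|K(z,z')\|_{\op}^2\le\rho_n(z)\rho_n(z')$. The entries of $nK$ and $\varphi$ are bounded, so $|V_{n,k}|\le\kappa\rho_1^k$.

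Telescoping the powers of $K$ also gives a stability property. If the quantities
\begin{align}\label{stab}
\tr K,\qquad K\ \text{(in Frobenius norm)},\qquad\varphi/\sqrt n\ \text{(in case (Q))},\qquad g,\qquad g'
\end{align}
change by at most a small $\delta$, uniformly on the contour, then $V_n$ changes by at most $\kappa\delta$.

By \eqref{varPk}, orthogonality and Lemmas \ref{low} and \ref{tail},
\[
\E(\widehat\theta_n-\theta_n)^2=|U_\emptyset-\theta_n|^2+V_n+o(1).
\]
This proves both claims on the mean squared error. Under (iv) the same lemmas give
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\E\Big(\widehat\theta_n-\theta_n-\sum_{k\le m}\wick{P_k}\Big)^2=0 .
\]
Every subsequence has a further one on which all $V_{n,k}$ converge. On it the finite sums are asymptotically Gaussian by Lemma \ref{wick}. Hence $V_n^{-1/2}(\widehat\theta_n-\theta_n)$ converges in law to $\mathcal N(0,1)$ whenever $\liminf_nV_n>0$.

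It remains to treat $\widehat V_n$. By (iv), the distance between $C_i$ and its block mean, averaged over $i$, tends to zero. These distances are bounded, so their mean square also tends to zero. Since $p_r\to g$ locally uniformly, the stability property gives $\overline V_n-V_n\to0$.

Consider the estimate of one of the numbers \eqref{mixed} and insert $y_i=C_i/n+\xi_i$. The bias comes from the omitted tuples with a repeated index, and is at most $k^2\kappa^k/n$. The orthogonal component belonging to a set $I$ of size $j\ge1$ is a sum over at most $k^j$ placements of the matrices $\xi_i$, $i\in I$. Each placement is a combination of traces as in \eqref{single}, with nonnegative weights of total mass at most one. The component therefore has second moment at most $k^{2j}\kappa^kn^{-j-1}$. Summing over $I$, the mean squared error of the estimate is at most $(\kappa k)^{2k}/n$.

Now $d=\deg p_r\le(\log r)^2$. The polynomial defining $\overline V_n$ has at most $r^{O(d)}$ monomials, with coefficients at most $r^{O(d)}$. The words in each monomial have total length $O(d)$. As $r^{O(d)}=n^{o(1)}$, Chebyshev's inequality shows that, with probability tending to one, all the numbers \eqref{mixed} that occur are estimated within $n^{-1/4}$. On that event the value of the polynomial changes by at most $n^{-1/4+o(1)}$. Hence $\widehat V_n-V_n\to0$ in probability. \qed

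\subsection{The limit experiment}
In this subsection we assume only (i) and (ii). Let $\mathcal A$ be a finite set of pairs $a=(b,\tilde b)$ of polynomials with nonnegative coefficients. Put $B_a=b(\Sigma)$ and $v_a=\tilde b(\Sigma)u$, where $u$ is any unit vector in case (T). Define
\[
Q_{k,a}=\frac1{2k}T_k^{B_a}+\frac12T_k^{B_a,v_a}.
\]
If $h\sim\mathcal N(\mu,B)$ and $E$ is a small symmetric matrix, then
\[
\E e^{h^*Eh/2}=\det(I-BE)^{-1/2}\exp\big(\tfrac12\mu^*E(I-BE)^{-1}\mu\big).
\]
For $h\sim\mathcal N(\sqrt s\,n^{1/4}v_a,\,sB_a)$ this gives the identity of power series in $E$
\begin{align}\label{gen}
\E e^{h^*Eh/2}=\exp\Big(\sum_{k\ge1}s^kQ_{k,a}(E)\Big).
\end{align}

We work along a subsequence on which all covariances of the variables $\wick{P_k}$ and $\wick{Q_{k,a}}$ converge. Let $\pi_k$ and $\chi_{k,a}$ be their jointly Gaussian limits. Limits with different $k$ are independent. By Lemma \ref{wick}(a), their $L^2$ norms are at most $\kappa^k$. For small $s$ we may thus define
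\[
\lambda_a(s)=\sum_{k\ge1}s^k\lambda_{k,a},\qquad\lambda_{k,a}=\big(\chi_{k,a},\,\E[\chi_{k,a}\pi_k]\big)\in L^2\times\R .
\]

A finite list $(a_1,s_1),\dots,(a_R,s_R)$ defines a prior on $\mathcal H_\eps$. Take independent vectors $h_j\sim\mathcal N(\sqrt{s_j}\,n^{1/4}v_{a_j},\,s_jB_{a_j})$, set
\[
H=\frac1n\sum_{j=1}^Rh_jh_j^*,
\]
and condition on $\|H\|_{\op}\le\eps$. Let $L_n$ be the density, with respect to $\PP_0$, of the resulting mixture of the laws $\PP_H$ of the increments.

\begin{lem}\label{lan}
For every sufficiently small $\eps>0$ there is $s_0>0$ with the following property. Take any fixed list with all $s_j\in[0,s_0]$, and let $(\chi,d)=\sum_j\lambda_{a_j}(s_j)$. Then

(a) $\theta_n^H-\theta_n\to d$ in probability under the prior;

(b) $L_n\to\exp(\chi-\E\chi^2/2)$ in law under $\PP_0$, jointly for finitely many lists.
\end{lem}

It is essential that $s_0$ does not depend on the length $R$ of the list.

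\begin{proof}
The nonzero eigenvalues of $H$ are those of the $R\times R$ matrix $(h_j^*h_{j'}/n)$. In every $L^p$ this matrix differs by $O(n^{-1/2})$ from the diagonal matrix with entries $s_j\tr B_{a_j}/n$. Choose $s_0$ such that these entries are at most $\eps/2$ and $s_0\|B_a\|_{\op}\le1$ for all $a\in\mathcal A$. The conditioning then removes an event whose probability is smaller than any power of $1/n$.

(a) The covariation matrix under $\PP_H$ is $\Sigma+E_H$, where
\[
E_H=n^{-1}\sum_iC_iHC_i,\qquad\|E_H\|_{\op}\le\tau_0^4\eps,\qquad\tr E_H\le R\tau_0^4\eps .
\]
Write $G=G(z)$. For small $\eps$ and $z\in\Gamma$,
\[
|T_k^G(E_H)|\le\kappa2^{-k}\tr E_H,\qquad|T_k^{G,Gu}(E_H)|\le\kappa2^{-k}\sqrt n\,|E_H^{1/2}Gu|^2 .
\]
The variable $\sqrt n\,|E_H^{1/2}Gu|^2=n^{-3/2}\sum_{i,j}|h_j^*C_iGu|^2$ has bounded mean. So we may pass to the limit in \eqref{taylor} term by term.

In every $L^p$, uniformly in the indices and in $z\in\Gamma$, we have
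\begin{align*}
n^{-1}h_j^*C_iGC_{i'}h_{j'}&=1_{\{j=j'\}}\,s_j\,nK_{ii'}^{G,B_{a_j}}+o(1),\\
n^{-1/4}h_j^*C_iGu&=\sqrt{s_j}\,\varphi_i^{Gu,v_{a_j}}+o(1).
\end{align*}
Inserting the definition of $E_H$ into the cycles gives, in every $L^p$,
\begin{align*}
T_k^G(E_H)&=\sum_js_j^k\tr\big((K^{G,B_{a_j}})^k\big)+o(1),\\
T_k^{G,Gu}(E_H)&=\sum_j\frac{s_j^k}n(\varphi^{Gu,v_{a_j}})^*(K^{G,B_{a_j}})^{k-1}\varphi^{Gu,v_{a_j}}+o(1).
\end{align*}
By Lemma \ref{wick}(a), the sums are, up to $o(1)$, the covariances of the corresponding Wick ordered cycles with $\sum_js_j^k\wick{Q_{k,a_j}}$. By \eqref{Pk}, $P_k(E_H)\to\sum_js_j^k\E[\chi_{k,a_j}\pi_k]$ in probability. This proves (a).

(b) Under $\PP_H$ the vector $x_i$ is shifted by $C_iH^{1/2}\zeta_i$, with independent standard normal vectors $\zeta_i$. Averaging the Cameron-Martin density over the $\zeta_i$ shows that $L^H=d\PP_H/d\PP_0$ satisfies
\begin{align*}
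L^H&=\sum_{m\ge0}\frac1{m!}\,\wick{\big(\tfrac n2\tr HS\big)^m},\\
\E_0\big[L^HL^{H'}\big]&=\prod_{i=1}^n\det\big(I-H^{1/2}C_iH'C_iH^{1/2}\big)^{-1/2}.
\end{align*}
This does not require $C_i$ to be invertible.

Let $L_{n,m}$ be the prior average of the $m$-th term, and let $H,H'$ be independent draws from the prior. We have $-\frac12\log(1-x)\le x$ on $[0,1/2]$. Hence, for small $\eps$,
\begin{align}\label{second}
\sum_m4^m\E_0L_{n,m}^2=\E\,\E_0\big[L^{2H}L^{2H'}\big]\le\E\exp\Big(4\sum_jh_j^*E_{H'}h_j\Big).
\end{align}
We claim that the right side is bounded in $n$. Removing a conditioning costs at most a factor two. Write $h_j=\mu_j+\gamma_j$ and $h_j'=\mu_j+\gamma_j'$ with centered Gaussian vectors $\gamma_j,\gamma_j'$. The exponent is at most
\[
8\sum_j\gamma_j^*E_{H'}\gamma_j+8\sum_j\mu_j^*E_{H'}\mu_j .
\]
Suppose $\tau_0^4\eps\le1/32$. Given $H'\in\mathcal H_\eps$, the exponential of the first sum has mean at most $\exp(16R\tr E_{H'})$, which is bounded. For the second sum,
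\[
\mu_j^*E_{H'}\mu_j\le\frac2{n^2}\sum_{i,j'}(\mu_j^*C_i\mu_{j'})^2+\frac2{n^2}\sum_{i,j'}(\mu_j^*C_i\gamma'_{j'})^2 .
\]
Since $|\mu_j|^2=O(\sqrt n)$, the first term is bounded. The second is a nonnegative Gaussian quadratic form with mean $O(n^{-1/2})$, so each of its exponential moments tends to one. This proves the claim. Thus the tails of $\sum_mL_{n,m}$ are small in $L^2$, uniformly in large $n$.

Now fix $m$. The $L^2(\PP_0)$ norm of the $m$-th term of $L^H$ grows at most polynomially in $n$ and $\|H\|_{\op}$. Removing the conditioning therefore changes $L_{n,m}$ by $o(1)$ in $L^2$. After this removal, \eqref{gen} identifies $L_{n,m}$ with the Wick ordered part of degree $m$ of $\exp(\sum_{j,k}s_j^kQ_{k,a_j})$.

By the remarks after Lemma \ref{wick}, these variables converge jointly to the same Wick polynomials in the $\chi_{k,a}$. The sum of the limits over $m$ is the Wick exponential of $\chi$, which is $\exp(\chi-\E\chi^2/2)$. Together with \eqref{second} this proves (b).
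\end{proof}

\subsection{Proof of Theorem \ref{th2}}
(a) Fix $m\ge1$ and $\delta>0$. Pass to a subsequence on which the minimax risk converges to its lower limit.

{\it Step 1: the least favourable direction.} By \eqref{pn} and Lemma \ref{wick}, there is a fixed real polynomial $\widetilde g$, of degree $e$ say, whose Taylor terms $\widetilde P_k$ satisfy
\[
\limsup_n\Big\|\sum_{k\le m}\big(\wick{\widetilde P_k}-\wick{P_k}\big)\Big\|_{L^2}\le\delta .
\]
In \eqref{Pk} for $\widetilde g$, we may integrate over a large circle and replace $G(z)$ by $\sum_{j\le e}z^{-j-1}\Sigma^j$. Note that
\[
T_k^{b(\Sigma)}=2kQ_{k,(b,0)},\qquad T_k^{b(\Sigma),b(\Sigma)u}=2Q_{k,(b,b)}-2Q_{k,(b,0)} .
\]
Hence $\widetilde P_k$ is an integral of expressions $Q_{k,(b,\tilde b)}$ with complex polynomials $b,\tilde b$ of degree at most $e$.

For $k\le m$ these expressions are polynomials of degree at most $m+1$ in the coefficients of $b$ and $\tilde b$. Let $\mathcal A$ consist of the pairs of degree at most $e$ with all coefficients in $\{0,\dots,m+1\}$. Lagrange interpolation, followed by taking real parts, gives
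\[
\widetilde P_k=\sum_{a\in\mathcal A}\alpha_{k,a}Q_{k,a},\qquad k\le m,
\]
with real numbers $\alpha_{k,a}$ independent of $n$. Refine the subsequence as in the preceding subsection, and set
\[
\pi=\sum_{k\le m}\pi_k,\qquad(\widetilde\chi,\widetilde d)=\sum_{k\le m}\sum_{a\in\mathcal A}\alpha_{k,a}\lambda_{k,a}.
\]
Then $\|\widetilde\chi-\pi\|_{L^2}\le\delta$ and $\widetilde d=\E[\widetilde\chi\pi]$. By \eqref{varPk}, $\|\pi\|_{L^2}\ge\sigma_m$, where $\sigma_m^2=\liminf_n\sum_{k\le m}V_{n,k}$. The bound we seek is trivial if $\sigma_m=0$, so assume $2\delta<\sigma_m$. Then
\begin{align}\label{ratio}
\widetilde d\big/\|\widetilde\chi\|_{L^2}\ge\|\widetilde\chi\|_{L^2}-\delta\ge\sigma_m-2\delta .
\end{align}

{\it Step 2: priors that move in this direction.} Let $\mathcal S$ be the set of finite sums of vectors $\lambda_a(s)$ with $a\in\mathcal A$ and $s\in[0,s_0]$. Each element of $\mathcal S$ belongs to a prior as in Lemma \ref{lan}. The additive group $\mathcal S-\mathcal S$ contains, for small $s$, the finite difference
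\[
\sum_{j=0}^k(-1)^{k-j}\binom kj\lambda_a(js)=k!\,s^k\lambda_{k,a}+O(s^{k+1}).
\]
Multiply it by the integer $\lfloor t/(k!s^k)\rfloor$ and let $s\to0$. This shows that $t\lambda_{k,a}$ lies in the closure of the group for every $t\in\R$. Hence so does $t(\widetilde\chi,\widetilde d)$.

Given $t_1,\dots,t_J\in\R$, approximate $t_j(\widetilde\chi,\widetilde d)$ by $\beta_j^+-\beta_j^-$ with $\beta_j^\pm\in\mathcal S$. The vectors
\[
(\chi_j,d_j)=\beta_j^++\sum_{j'\ne j}\beta_{j'}^-
\]
belong to $\mathcal S$. Up to the common translation $\sum_{j'}\beta_{j'}^-$, they are arbitrarily close to $t_j(\widetilde\chi,\widetilde d)$.

{\it Step 3: the Bayes risk.} Mix the corresponding priors with probabilities $\omega_1,\dots,\omega_J$, and let $L_n^{(j)}$ be their densities. The loss $w$ is bounded and uniformly continuous. By Lemma \ref{lan}(a), the minimax risk is at least
\[
\E_0\inf_{x\in\R}\sum_j\omega_jL_n^{(j)}w(|x-d_j|)-o(1).
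\]
The infimum is a nonnegative continuous function of the densities. By Lemma \ref{lan}(b), the limit of the minimax risk is at least
\begin{align}\label{bayes}
\E\inf_{x\in\R}\sum_j\omega_j\exp\big(\chi_j-\E\chi_j^2/2\big)\,w(|x-d_j|).
\end{align}
This expression is continuous in the vectors $(\chi_j,d_j)$. By the Cameron-Martin formula it is invariant under a common translation of them. The lower bound therefore holds with $(\chi_j,d_j)=t_j(\widetilde\chi,\widetilde d)$.

With this choice, \eqref{bayes} is the Bayes risk for estimating $t\widetilde d$ from one observation with law $\mathcal N(t,1/\E\widetilde\chi^2)$, under the prior $\sum_j\omega_j\delta_{t_j}$. Let these priors approximate $\mathcal N(0,T)$ and then let $T\to\infty$. The posterior under $\mathcal N(0,T)$ is Gaussian, and its mean minimizes the posterior loss. So the Bayes risks tend to $\E w(\widetilde d\,|\zeta|/\|\widetilde\chi\|_{L^2})$. In view of \eqref{ratio}, letting $\delta\to0$ and taking the supremum over $m$ proves (a).

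(b) Since $|V_{n,k}|\le\kappa\rho_1^k$, on any subsequence on which $V_n$ converges its limit equals $\underline V$. Apply (a) on such subsequences with $w(x)=\min(x^2,M)$, and let $M\to\infty$. The minimax risk is thus at least $V_n-o(1)$.

Conversely, take any sequence $H_n\in\mathcal H_\eps$. The perturbed models satisfy (i) with a larger constant. They satisfy (iv) because $C\mapsto CH_nC$ is Lipschitz on bounded sets in both norms, and $\sum_i\int_{(i-1)/n}^{i/n}\|C(t)-C_i\|\,dt\to0$. The matrix $\Sigma$ changes by $O(\eps)$ in operator norm, and the entries of $nK$ and $\varphi$ change by $O(\eps)$. For small $\eps$, conditions (ii) and (iii) therefore persist, and by \eqref{stab} the variance changes by at most $\kappa\eps$. Theorem \ref{th1} gives
\[
\E_{H_n}(\widehat\theta_n-\theta_n^{H_n})^2\le V_n+\kappa\eps+o(1).
\]
As the sequence $H_n$ was arbitrary, (b) follows. \qed

\subsection{Proof of Corollary \ref{cor}}
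The spectrum of $\Sigma$ lies in $[\tau_1,\tau_0^2]$. For both functionals the weight in \eqref{Vk} is $1/(zz')$. The remaining factor is holomorphic outside $\Gamma$ and vanishes at infinity in each variable. Taking residues at zero gives, respectively,
\begin{align}\label{res}
V_{n,k}=\frac2k\tr K^k,\qquad V_{n,k}=\frac2n\varphi^*K^{k-1}\varphi,
\end{align}
with $K$ and $\varphi$ evaluated at $(0,0)$.

For $t\ge0$ and $e\in\R^n$, put $B=(\Sigma+t)^{-1}$ and $C_e=\sum_ie_iC_i$. Then
\[
e^*K(-t,-t)e=n^{-2}\tr(C_eBC_eB).
\]
This is nonnegative and increasing in the positive semidefinite matrix $B$. So $K(-t,-t)$ is positive semidefinite and $\rho_n(-t)\le\rho_n(0)$.

(a) On sets at positive distance from $[\tau_1,\tau_0^2]$, the functions $\rho_n$ are Lipschitz uniformly in $n$. Together with \eqref{crude}, this shows that (ii) and (iii) hold on a keyhole contour that runs close to $(-\infty,0]$ and along a large circle. As in the proof of Theorem \ref{th2}(b), conditions (i)--(iii) persist for every sequence $H_n\in\mathcal H_\eps$ when $\eps$ is small. The two theorems and \eqref{res} give the claim.

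(b) Conditions (i) and (ii) hold, so by Theorem \ref{th2}(a) it suffices to show that $\underline V=\infty$. For the log-determinant, $V_{n,k}\ge2\rho_n(0)^k/k$, and the harmonic series diverges.

For the quadratic form, the entries of $K$ lie in $[0,\kappa/n]$. Thus $K$ has a nonnegative unit eigenvector $e$ for the eigenvalue $\rho_n(0)$, and $e_i=(Ke)_i/\rho_n(0)\le\kappa/\sqrt n$ for large $n$. Moreover $\varphi_i\ge\tau_1\tau_0^{-4}$. Hence $\varphi/\sqrt n\ge e/\kappa$ in each coordinate, and $V_{n,k}\ge\rho_n(0)^{k-1}/\kappa$. Again $\underline V=\infty$. \qed

\end{document}
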